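\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Kpc}{\mathcal{K}_{\mathrm{pc}}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\cqu}{c_{\mathrm{qu}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title[Multiscale interpolation with optimal order and linear cost]
{Multiscale scattered data interpolation in samplet coordinates with optimal
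order and linear cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider multiscale interpolation on bounded Lipschitz domains by Mat\'ern
kernels whose lengthscales are proportional to the fill-distances of the levels.
Avesani, Kempf, Multerer and Wendland realized this method in samplet coordinates
at cost $\Ocal(N\log^2N)$. Their error bound loses a constant factor on every
level and contains a compression term that does not decay under refinement.
We first show that the exact method converges geometrically for every refinement
factor and every ratio of lengthscale to fill-distance, and that it has the
optimal Sobolev order once this ratio exceeds a fixed threshold. For
quasi-uniform sites, the diagonally scaled multiscale matrix has a uniformly
bounded inverse, although its condition number is proportional to the number of
levels. We then introduce a one-sided, level-dependent samplet compression with a
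fixed number of vanishing moments. For $N$ quasi-uniform sites in any fixed
dimension, the compressed system is assembled and solved in $\Ocal(N)$
operations, and the computed approximation retains both convergence estimates.
\end{abstract}
\maketitle

\section{Introduction}
Radial basis functions (RBFs) are a standard tool for recovering a function from
scattered samples, see \cite{WenBook}. Their lengthscale poses a dilemma. If it
is kept fixed, the interpolants converge but the linear systems become
ill-conditioned. If it shrinks with the fill-distance, the systems are
well conditioned but convergence is lost. The multiscale method of Floater and
Iske \cite{FI96} escapes this dilemma by interpolating residuals on successively
finer sets with successively narrower kernels. Its convergence was proved in
\cite{LSW10} on the sphere and in \cite{Wen10} on bounded domains.

For globally supported RBFs, the resulting matrices are dense. They have been
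approximated by hierarchical matrices in \cite{BW20} and, by Avesani, Kempf,
Multerer and Wendland \cite{AKMW}, by means of the samplets from \cite{HM22}. The
latter article is our starting point. Consider $L$ levels with fill-distances
$h_{\ell+1}\le\mu h_\ell$, lengthscales $\delta_\ell=\eta h_\ell$ and $N$ sites on
the finest level, and let the kernel be the Mat\'ern kernel of $H^\theta(\R^d)$.
For samplets with $q+1$ vanishing moments and admissibility parameter $\rho$, the
main result \cite[Theorems~6.2 and~6.3]{AKMW} is the estimate
\begin{equation}\label{eq:old}
\|f-\widehat s_L\|_{L^2(\Omega)}\le
C\Big((C_0\mu^\theta+C_0\eta^{-\theta})^L+\sqrt L\,\rho^{-2(q+1)}\Big)
\|f\|_{H^\theta(\Omega)}\quad\text{at cost }\Ocal(N\log^2N).
\end{equation}
The first term decays only if $\mu$ is small and $\eta$ is large, and even then it
exceeds the optimal rate $h_L^\theta$ by a factor that is exponential in $L$. For
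fixed compression parameters, the second term does not decay at all.

The per-level loss is also present in subsequent work. The estimate of
\cite{Wen10} is extended to other Sobolev norms in \cite{GKW26}. Kempf
\cite[Corollary~2.4]{Kem26} lowers the contraction factor, which still contains
the norm of an extension operator. In \cite[Theorem~4.7]{AIMW26}, the order
$h_L^{(1-\varepsilon)\theta}$ is obtained for $\mu\le\mu_0(\varepsilon)$, and the
operation count for globally supported kernels in \cite[Section~3.3]{AIMW26} is
log-linear. Thresholding of the multiscale system for compactly supported kernels
is analyzed in \cite{LR25}. Linear cost at discretization accuracy is known for
wavelet Galerkin schemes \cite{DHS06}. Harbrecht and Rosi \cite{HR26} have
recently achieved it for kernel interpolation on regular univariate grids and the
associated sparse grids.

In this article, we obtain optimal order and linear cost simultaneously, for
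scattered and not necessarily nested sites. Our main result is
Theorem~\ref{thm:main}. For every $\mu\in(0,1)$, every $\eta$ above a threshold
$\eta_0$ that is independent of $L$, and every fixed $q>\theta-1$, it replaces
\eqref{eq:old} by
\begin{equation}\label{eq:new}
\|f-\widehat s_L\|_{H^t(\Omega)}\le Ch_L^{\beta-t}\|f\|_{H^\beta(\Omega)},
\quad \tfrac d2<\beta\le\theta,\ 0\le t\le\beta,\quad\text{at cost }\Ocal(N).
\end{equation}
For all other $\eta>0$, the same algorithm still has linear cost and converges
geometrically for $f\in H^\theta(\Omega)$. Hence, convergence requires no
smallness condition on $\mu$ or $1/\eta$. Rates as in \eqref{eq:new} are of course
also attained by local polynomial methods. The point here is that we compute the
multiscale kernel interpolant itself, up to an arbitrarily small fraction of the
bound \eqref{eq:new}.

Our convergence analysis uses the same sampling inequality and extension operator
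as \cite{Wen10}. However, we measure each residual by its norm-minimal extension,
so that no constant is lost between levels. Level-dependent compression
parameters are an idea from wavelet matrix compression \cite{DHS06}. Keeping
scaling coefficients on intermediate levels and collecting them in a single sweep
goes back to the nonstandard form of \cite{BCR91}.

The article is structured as follows. Section~\ref{sec:method} fixes the setting,
and Section~\ref{sec:conv} contains the convergence theory of the exact method.
In Section~\ref{sec:cond}, we determine the condition number of the multiscale
system, thereby correcting a statement in \cite{AKMW}. Section~\ref{sec:pert}
bounds the effect of inexact blocks and inexact solves. The compression is
constructed in Section~\ref{sec:samplets}, and the algorithm is analyzed in
Section~\ref{sec:alg}. Section~\ref{sec:example} shows by an example that the
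threshold for $\eta$ cannot be dropped. We conclude in Section~\ref{sec:concl}.

The generic constant $C>0$ may depend on $\Omega$ and on the parameters
$\theta,\mu,c,\eta,h_1,\cqu,\beta,q,r$ introduced below. It never depends on the
levels, the particular sites, the data or $\rho$. We write $A\sim B$ if $A\le CB$
and $B\le CA$. Costs are counted in exact arithmetic, with unit cost for
elementary operations, rounding to an integer, array access and kernel evaluation.

\section{Multiscale method for Mat\'ern kernels}\label{sec:method}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $\theta>d/2$ be real.
The \emph{Mat\'ern kernel} of order $\theta$ is
\[
\Phi(x):=(2\pi)^{-d}\int_{\R^d}(1+|\omega|^2)^{-\theta}e^{i\omega\cdot x}\,d\omega
=c_{\theta,d}\,|x|^\nu K_\nu(|x|),\qquad\nu:=\theta-d/2,
\]
where $K_\nu$ is the modified Bessel function of the second kind. It is positive
and continuous, and for every multi-index $\gamma$ there holds
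\begin{equation}\label{eq:decay}
|\partial^\gamma\Phi(x)|\le C(\gamma)\,|x|^{-|\gamma|}e^{-|x|/2},\qquad x\ne0.
\end{equation}
Indeed, the identity
$\partial_i(|x|^\nu K_\nu(|x|))=-x_i|x|^{\nu-1}K_{\nu-1}(|x|)$ shows inductively
that $|x|^{|\gamma|}|\partial^\gamma\Phi(x)|$ is at most a multiple of
$\sum_{k=0}^{|\gamma|}|x|^{\nu+k}K_{\nu-k}(|x|)$. Each summand is bounded near
zero and is $\Ocal(|x|^{\nu+k}e^{-|x|})$ at infinity.

With the unitary Fourier transform $\Fcal$, we define for $s\ge0$ and
$0<\delta\le1$ the norms
\[
\|U\|_{s,\delta}^2:=\int_{\R^d}(1+\delta^2|\omega|^2)^s|\Fcal U(\omega)|^2\,d\omega,
\qquad
\|u\|_{s,\delta,\Omega}:=\min\{\|U\|_{s,\delta}:U|_\Omega=u\}.
\]
They are nondecreasing in $s$ and in $\delta$. We equip $H^s(\Omega)$ with the
norm $\|\cdot\|_{s,1,\Omega}$. Stein's linear extension operator $E$ is bounded
from $H^s(\Omega)$ to $H^s(\R^d)$ for all integers $s\ge0$, see
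\cite[Chapter~VI]{Stein}, and by interpolation uniformly for $s$ in bounded
intervals. Consequently, there is $C_E=C_E(\Omega,\theta)\ge1$ with
\begin{equation}\label{eq:norms}
\delta^s\|u\|_{H^s(\Omega)}\le\|u\|_{s,\delta,\Omega}\le\|Eu\|_{s,\delta}
\le C_E\big(\|u\|_{L^2(\Omega)}+\delta^s\|u\|_{H^s(\Omega)}\big)
\le2C_E\|u\|_{s,\delta,\Omega}
\end{equation}
for $0\le s\le\theta+1$ and $0<\delta\le1$.

A finite set $X\subset\Omega$ has \emph{fill-distance}
$h_{X,\Omega}:=\sup_{z\in\Omega}\dist(z,X)$ and \emph{separation radius}
$q_X:=\frac12\min\{|x-y|:x,y\in X,\ x\ne y\}$. For every real $s>d/2$, there is a
constant $Z_s=Z_s(\Omega)$ such that
\begin{equation}\label{eq:zeros}
\|u\|_{L^2(\Omega)}\le Z_s\,h_{X,\Omega}^s\|u\|_{H^s(\Omega)}
\quad\text{for all }u\in H^s(\Omega)\text{ with }u|_X=0.
\end{equation}
For fill-distances below a constant depending on $\Omega$ and $s$, this is a
special case of \cite[Theorem~4.1]{ALT07}. For larger ones, it is trivial.

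We consider finite sets $X_1,\ldots,X_L\subset\Omega$, not necessarily nested,
with $N_\ell:=\#X_\ell$ and $N:=N_L$. We always assume that, for fixed
$\mu\in(0,1)$, $c\in(0,1]$ and $\eta>0$, numbers $h_\ell$ are given such that
\begin{equation}\label{eq:hier}
h_{X_\ell,\Omega}\le h_\ell,\qquad c\mu h_\ell\le h_{\ell+1}\le\mu h_\ell,\qquad
\delta_\ell:=\eta h_\ell,\qquad\max\{h_1,\delta_1\}\le1.
\end{equation}
The usual choice is $h_\ell=h_{X_\ell,\Omega}$. From Section~\ref{sec:cond} on, we
also require \emph{quasi-uniformity},
\begin{equation}\label{eq:qu}
h_\ell\le\cqu\,q_{X_\ell},\qquad\ell=1,\ldots,L.
\end{equation}
A comparison of volumes then gives $N_\ell\sim h_\ell^{-d}$.

The rescaled kernel $\Phi_\ell:=\delta_\ell^{-d}\Phi(\cdot/\delta_\ell)$ is the
reproducing kernel for the norm $\|\cdot\|_{\theta,\delta_\ell}$. Its restriction
to $\Omega$ is therefore the reproducing kernel of $H^\theta(\Omega)$ with the norm
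\[
\|u\|_{(\ell)}:=\|u\|_{\theta,\delta_\ell,\Omega},
\]
see \cite[Chapter~10]{WenBook}. By monotonicity and \eqref{eq:norms},
\begin{equation}\label{eq:mono}
\|u\|_{(\ell+1)}\le\|u\|_{(\ell)}\le\|u\|_{H^\theta(\Omega)},\qquad
\|u\|_{H^t(\Omega)}\le\delta_\ell^{-t}\|u\|_{(\ell)}\quad(0\le t\le\theta).
\end{equation}
Let $I_\ell$ denote interpolation at $X_\ell$ from the \emph{local approximation
space} $\Scal_\ell:=\operatorname{span}\{\Phi_\ell(\cdot-y):y\in X_\ell\}$. We
apply it to functions as well as to vectors of values. On $H^\theta(\Omega)$, it
is the orthogonal projection onto $\Scal_\ell$ with respect to
$\|\cdot\|_{(\ell)}$. Starting from $s_0:=0$ and $e_0:=f$, the multiscale method
sets
\[
w_\ell:=I_\ell e_{\ell-1},\qquad s_\ell:=s_{\ell-1}+w_\ell,\qquad
e_\ell:=f-s_\ell.
\]
In particular, $e_\ell$ vanishes on $X_\ell$. The coefficient vectors $\bs c_\ell$
of the corrections $w_\ell$ solve the block lower triangular system
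$\Kcal\bs c=\bs f$ given by
\begin{equation}\label{eq:system}
\sum_{\ell=1}^m\bs K_{m,\ell}\bs c_\ell=\bs f_m:=f|_{X_m},\qquad
\bs K_{m,\ell}:=[\Phi_\ell(x-y)]_{x\in X_m,\,y\in X_\ell},\qquad m=1,\ldots,L.
\end{equation}
Finally, let $R_{m,\ell}:=(\mathrm{id}-I_m)\cdots(\mathrm{id}-I_{\ell+1})$ for
$0\le\ell<m$ and $R_{m,m}:=\mathrm{id}$. Since
$s_m=(\mathrm{id}-I_m)s_{m-1}+I_m\bs f_m$, we have
\begin{equation}\label{eq:repr}
e_m=R_{m,0}f,\qquad s_m=\sum_{\ell=1}^mR_{m,\ell}I_\ell\bs f_\ell.
\end{equation}
The second formula is valid for every right-hand side of \eqref{eq:system}, even
if its blocks are not samples of a common function.

\section{Convergence of the exact multiscale method}\label{sec:conv}
In this section, only \eqref{eq:hier} is assumed. By \eqref{eq:mono}, passing to
the next level never increases the norm. We start by showing that it strictly
reduces the norm of a residual, because a fixed part of its energy lies at high
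frequencies.

\begin{lemma}\label{lem:contr}
There are $\kappa>0$ and $\alpha\in[\mu^\theta,1)$, depending only on
$\Omega,\theta,\mu,\eta$, such that $\|u\|_{(\ell+1)}\le\alpha\|u\|_{(\ell)}$
whenever $u\in H^\theta(\Omega)$ vanishes on $X_\ell$ and $\delta_\ell\le\kappa$.
Moreover, $\alpha\le C_E(\mu^\theta+Z_\theta\eta^{-\theta})$.
\end{lemma}

\begin{proof}
Put $\zeta:=(C_E(1+Z_\theta\eta^{-\theta}))^{-2}$ and define $\kappa$ by
$(2\kappa^2)^\theta=\zeta/2$. Write $\delta=\delta_\ell$, let $\|u\|_{(\ell)}=1$,
and let $U$ be the extension of $u$ with $\|U\|_{\theta,\delta}=1$. Set
\[
p:=\int_{\delta|\omega|>\kappa}(1+\delta^2|\omega|^2)^\theta|\Fcal U|^2\,d\omega.
\]
From \eqref{eq:norms} and \eqref{eq:zeros}, we get
$1\le\zeta^{-1/2}\delta^\theta\|u\|_{H^\theta(\Omega)}$. Since
$\delta\le\min\{\kappa,1\}$, it follows that
\[
\zeta\le\int_{\R^d}(\delta^2+\delta^2|\omega|^2)^\theta|\Fcal U|^2\,d\omega
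\le(2\kappa^2)^\theta\|U\|_{L^2(\R^d)}^2+p\le\zeta/2+p.
\]
Thus $p\ge\zeta/2$. Let $\lambda:=((1+\mu^2\kappa^2)/(1+\kappa^2))^\theta<1$. As
$\xi\mapsto(1+\mu^2\xi)/(1+\xi)$ is decreasing, we obtain
\[
\|u\|_{(\ell+1)}^2\le\|U\|_{\theta,\mu\delta}^2\le(1-p)+\lambda p
\le1-(1-\lambda)\zeta/2=:\alpha_1^2<1.
\]
In addition, \eqref{eq:norms} and \eqref{eq:zeros} give the classical bound
\[
\|u\|_{(\ell+1)}\le C_E(Z_\theta h_\ell^\theta+\delta_{\ell+1}^\theta)
\|u\|_{H^\theta(\Omega)}\le C_E(Z_\theta\eta^{-\theta}+\mu^\theta)=:\alpha_2.
\]
We take $\alpha:=\max\{\mu^\theta,\min\{\alpha_1,\alpha_2\}\}$.
\end{proof}

This already yields convergence for all values of the parameters.

\begin{theorem}\label{thm:uncond}
For every $\mu\in(0,1)$ and every $\eta>0$, there holds
\[
\|R_{m,\ell}u\|_{(m)}\le C\alpha^{m-\ell}\|u\|_{(\ell)},\qquad
u\in H^\theta(\Omega),\quad1\le\ell\le m\le L.
\]
In particular,
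$\|e_m\|_{L^2(\Omega)}\le\|e_m\|_{(m)}\le C\alpha^m\|f\|_{H^\theta(\Omega)}$.
\end{theorem}

\begin{proof}
The functions $u_j:=R_{j,\ell}u$ satisfy
$\|u_{j+1}\|_{(j+1)}\le\|u_j\|_{(j+1)}\le\|u_j\|_{(j)}$. If $j>\ell$, then $u_j$
vanishes on $X_j$, and the second inequality gains the factor $\alpha$ unless
$\delta_j>\kappa$. Since $\delta_j\le\mu^{j-1}$, this excludes only a bounded
number of levels. The last claim follows from $e_m=R_{m,1}e_1$ and
$\|e_1\|_{(1)}\le\|f\|_{H^\theta(\Omega)}$.
\end{proof}

To reach the optimal order, we have to compare consecutive norms with the exact
factor $(\delta_{\ell+1}/\delta_\ell)^\theta$, up to a term of lower order. This
requires control of the minimal extension in a slightly weaker norm. The next
lemma is a Hilbert space instance of Shneiberg's stability principle \cite{Shn74}.
We give a direct proof, which shows the uniformity in $\delta$.

\begin{lemma}\label{lem:ext}
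Let $\sigma:=\min\{1/(16C_E),\nu/2\}$ and $\tau:=\theta-\sigma>d/2$. If
$0<\delta\le1$ and $U$ is the extension of $u\in H^\theta(\Omega)$ that minimizes
$\|U\|_{\theta,\delta}$, then $\|U\|_{\tau,\delta}\le2\|Eu\|_{\tau,\delta}$.
\end{lemma}

\begin{proof}
Let $\Pi V:=E(V|_\Omega)$, extended linearly to complex-valued functions, and let
$\Lambda^z$ be the Fourier multiplier with symbol $(1+\delta^2|\omega|^2)^{z/2}$.
In this proof, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\R^d)$. By
\eqref{eq:norms} and $\theta>1/2$, the operators
\[
\Pi_z:=\Lambda^{\theta+z}\,\Pi\,\Lambda^{-\theta-z},\qquad
z\in\mathbb C,\quad|z|\le1/2,
\]
satisfy $\|\Pi_z\|\le2C_E$. If $F,G$ have norm one and compactly supported Fourier
transforms, then
$g(z):=(\Pi\Lambda^{-\theta-z}F,\Lambda^{\theta+\bar z}G)$ is entire and equals
$(\Pi_zF,G)$ for $|z|\le1/2$. The Schwarz lemma, applied to $g(z)-g(-z)$ on this
disc, gives $|g(\sigma)-g(-\sigma)|\le8C_E\sigma\le1/2$. By density,
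$\|\Pi_\sigma-\Pi_{-\sigma}\|\le1/2$.

Now let $G:=\Lambda^\tau U$ and $V:=\Lambda^{-2\sigma}U=\Lambda^{-\theta-\sigma}G$.
The function $V-\Pi V\in H^\theta(\R^d)$ vanishes on $\Omega$. By minimality, it
is orthogonal to $U$ in the inner product
$\langle\cdot,\cdot\rangle_{\theta,\delta}$ of the norm
$\|\cdot\|_{\theta,\delta}$. Hence
\[
\|G\|^2=\langle V,U\rangle_{\theta,\delta}=\langle\Pi V,U\rangle_{\theta,\delta}
=(\Pi_\sigma G,G)\le\|\Pi_{-\sigma}G\|\,\|G\|+\tfrac12\|G\|^2.
\]
Since $\Pi_{-\sigma}G=\Lambda^\tau Eu$, the claim follows.
\end{proof}

We keep these values of $\sigma$ and $\tau$. It is essential that the constants in
the next two lemmata do not depend on $\eta$.

\begin{lemma}\label{lem:scale}
There is $C_1=C_1(\Omega,\theta,\mu,c)$ such that, for $\eta\ge1$ and all
$u\in H^\theta(\Omega)$ vanishing on $X_\ell$,
\[
\delta_{\ell+1}^{-2\theta}\|u\|_{(\ell+1)}^2\le
\delta_\ell^{-2\theta}\|u\|_{(\ell)}^2
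+C_1\eta^{-2\sigma}h_\ell^{-2\sigma}\|u\|_{H^\tau(\Omega)}^2.
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_\ell$, $\lambda:=\delta/\delta_{\ell+1}\in[1,1/(c\mu)]$ and
$\xi:=\delta^2|\omega|^2$. By the mean value theorem and $\theta-1\le\tau$,
\[
\delta_{\ell+1}^{-2\theta}(1+\delta_{\ell+1}^2|\omega|^2)^\theta
=\delta^{-2\theta}(\lambda^2+\xi)^\theta
\le\delta^{-2\theta}\big((1+\xi)^\theta+\theta\lambda^{2\theta+2}(1+\xi)^\tau\big).
\]
We integrate this against $|\Fcal U|^2$, where $U$ is the extension of $u$ with
$\|U\|_{\theta,\delta}=\|u\|_{(\ell)}$. The last term is controlled by
Lemma~\ref{lem:ext}, \eqref{eq:norms}, \eqref{eq:zeros} and $h_\ell\le\delta$:
\[
\delta^{-\theta}\|U\|_{\tau,\delta}
\le2C_E\delta^{-\theta}(Z_\tau h_\ell^\tau+\delta^\tau)\|u\|_{H^\tau(\Omega)}
\le2C_E(Z_\tau+1)(\eta h_\ell)^{-\sigma}\|u\|_{H^\tau(\Omega)}.\qedhere
\]
\end{proof}

Estimating the lower order term on each level separately would again lose a
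factor per level. Instead, we bound the sum of these terms by the energy of the
corrections. The tool is a sampling inequality for sums.

\begin{lemma}\label{lem:split}
There is $C_2=C_2(\Omega,\theta)$ such that
\[
\|v+g\|_{H^\tau(\Omega)}\le
C_2\big(h_\ell^\sigma\|v\|_{H^\theta(\Omega)}+\|g\|_{H^\tau(\Omega)}\big)
\]
whenever $v\in H^\theta(\Omega)$, $g\in H^\tau(\Omega)$ and $v+g$ vanishes on
$X_\ell$.
\end{lemma}

\begin{proof}
Let $u:=v+g$ and $\xi>0$. We split $Eu$ into the frequencies with
$(1+|\omega|^2)^{1/2}\le1/\xi$ and the remaining ones, and use $Eu=Ev+Eg$ for the
latter. Together with \eqref{eq:norms} and \eqref{eq:zeros}, this gives
\begin{align*}
\|u\|_{H^\tau(\Omega)}
&\le\xi^{-\tau}\|Eu\|_{0,1}+\xi^\sigma\|Ev\|_{\theta,1}+\|Eg\|_{\tau,1}\\
&\le2C_E\big(Z_\tau(h_\ell/\xi)^\tau\|u\|_{H^\tau(\Omega)}
+\xi^\sigma\|v\|_{H^\theta(\Omega)}+\|g\|_{H^\tau(\Omega)}\big).
\end{align*}
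For $\xi:=(4C_EZ_\tau)^{1/\tau}h_\ell$, the first term is absorbed by the left-hand
side.
\end{proof}

Combining the last two lemmata, we arrive at the optimal order.

\begin{theorem}\label{thm:opt}
There is $\eta_0=\eta_0(\Omega,\theta,\mu,c)\ge1$ such that, for $\eta\ge\eta_0$ and
$f\in H^\theta(\Omega)$,
\begin{equation}\label{eq:energy}
\delta_m^{-2\theta}\|e_m\|_{(m)}^2+\sum_{j=1}^m\delta_j^{-2\theta}\|w_j\|_{(j)}^2
\le2\,\delta_1^{-2\theta}\|f\|_{(1)}^2,\qquad1\le m\le L.
\end{equation}
Consequently, for $u\in H^\theta(\Omega)$ and $1\le\ell\le m\le L$,
\begin{equation}\label{eq:prop}
\|R_{m,0}u\|_{(m)}\le Ch_m^\theta\|u\|_{H^\theta(\Omega)},\qquad
\|R_{m,\ell}u\|_{(m)}\le C(h_m/h_\ell)^\theta\|u\|_{(\ell)}.
\end{equation}
\end{theorem}

\begin{proof}
Denote the left-hand side of \eqref{eq:energy} by $A$. For $1\le j\le m$, set
\[
a_j:=\delta_j^{-\theta}\|e_j\|_{(j)},\qquad
b_j:=\delta_j^{-\theta}\|w_j\|_{(j)},\qquad
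y_j:=h_j^{-\sigma}\|e_j\|_{H^\tau(\Omega)}.
\]
By orthogonality, $a_1^2+b_1^2=\delta_1^{-2\theta}\|f\|_{(1)}^2$. Orthogonality and
Lemma~\ref{lem:scale} give
\[
a_{j+1}^2+b_{j+1}^2=\delta_{j+1}^{-2\theta}\|e_j\|_{(j+1)}^2
\le a_j^2+C_1\eta^{-2\sigma}y_j^2,\qquad1\le j<m.
\]
Summing up, we obtain
\begin{equation}\label{eq:tele}
A\le\delta_1^{-2\theta}\|f\|_{(1)}^2+C_1\eta^{-2\sigma}Y^2,\qquad
Y:=\Big(\sum_{j=1}^my_j^2\Big)^{1/2}.
\end{equation}

Fix $k\in\mathbb N$ with $C_2\mu^{k\sigma}\le1/2$. Extend the sequences by
$b_{m+1}:=a_m$, $b_j:=0$ for $j>m+1$, and $y_j:=0$ for $j>m$. Then
$A=\sum_jb_j^2$. We apply Lemma~\ref{lem:split} to $e_j=v+g$, where
\begin{alignat*}{3}
v&=w_{j+1}+\dots+w_{j+k},&\qquad g&=e_{j+k},&\qquad&\text{if }j+k\le m,\\
v&=w_{j+1}+\dots+w_m+e_m,&g&=0,&&\text{if }j\le m<j+k.
\end{alignat*}
By \eqref{eq:mono}, we have $\|w_i\|_{H^\theta(\Omega)}\le b_i$ for $i\le m$ and
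$\|e_m\|_{H^\theta(\Omega)}\le b_{m+1}$. Therefore, in both cases,
\[
y_j\le C_2(b_{j+1}+\dots+b_{j+k})+\tfrac12y_{j+k}.
\]
The triangle inequality for sequences yields $Y\le C_2k\sqrt A+Y/2$, that is,
$Y^2\le4C_2^2k^2A$. We choose $\eta_0\ge1$ with
$4C_1C_2^2k^2\eta_0^{-2\sigma}\le1/2$. Then \eqref{eq:tele} implies
\eqref{eq:energy}, and hence the first bound in \eqref{eq:prop}.

For $\ell<m$, the levels $\ell+1,\ldots,L$ again satisfy \eqref{eq:hier}. Applied
to them, \eqref{eq:energy} gives
$\|R_{m,\ell}u\|_{(m)}\le\sqrt2\,(h_m/h_{\ell+1})^\theta\|u\|_{(\ell+1)}$. This
implies the second bound, which is trivial for $\ell=m$.
\end{proof}

\section{Condition number and stability of the multiscale system}\label{sec:cond}
From now on, we assume \eqref{eq:hier} and \eqref{eq:qu}. If $q_X\ge h/\cqu$ and
$\delta\ge\eta h$, a ball of radius $n\delta$, $n\in\mathbb N$, contains at most
$Cn^d(\delta/h)^d$ points of $X$. Summing over annuli gives
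\begin{equation}\label{eq:sum}
\sum_{x\in X}e^{-|x-z|/(4\delta)}\le C(\delta/h)^d,\qquad z\in\R^d.
\end{equation}
For $\eta>1$, part (ii) of the next lemma is \cite[Theorem~3.1 and
Lemma~4.2]{AKMW}. We include a short proof that covers all $\eta>0$.

\begin{lemma}\label{lem:blocks}
\textup{(i)} If $\ell\le m$ and $\bs B=[B_{x,y}]_{x\in X_m,y\in X_\ell}$ satisfies
$|B_{x,y}|\le\varepsilon\delta_\ell^{-d}e^{-|x-y|/(4\delta_\ell)}$, then
$\|\bs B\|_2\le C\varepsilon(\delta_m\delta_\ell)^{-d/2}$.

\textup{(ii)} All eigenvalues of $\bs K_{\ell,\ell}$ are $\sim\delta_\ell^{-d}$.
Every $v\in\Scal_\ell$ with coefficient vector $\bs a$ satisfies
\begin{equation}\label{eq:equiv}
\|v\|_{(\ell)}\sim\delta_\ell^{-d/2}\|\bs a\|_2
\sim\delta_\ell^{d/2}\|v|_{X_\ell}\|_2.
\end{equation}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:sum}, the absolute row sums are at most
$C\varepsilon\delta_\ell^{-d}$ and the absolute column sums are at most
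$C\varepsilon\delta_m^{-d}$. Now use $\|\bs B\|_2^2\le\|\bs B\|_1\|\bs B\|_\infty$.

(ii) The upper bound on the eigenvalues follows from (i) and \eqref{eq:decay}. Fix
a smooth function $\chi$ supported in the open unit ball with $\chi(0)=1$. Given
$\bs g=[g_x]_{x\in X_\ell}$, the function
$U:=\sum_xg_x\chi(\cqu(\cdot-x)/h_\ell)$ interpolates $\bs g$, and its summands
have disjoint supports. They are thus orthogonal in the norm of integer order
$\lceil\theta\rceil$, and scaling gives
\[
\bs g^\intercal\bs K_{\ell,\ell}^{-1}\bs g=\|I_\ell\bs g\|_{(\ell)}^2
\le\|U\|_{\lceil\theta\rceil,\delta_\ell}^2\le C\delta_\ell^d\|\bs g\|_2^2.
\]
This is the lower bound. Finally, \eqref{eq:equiv} follows from
$\|v\|_{(\ell)}^2=\bs a^\intercal\bs K_{\ell,\ell}\bs a$ and
$v|_{X_\ell}=\bs K_{\ell,\ell}\bs a$.
\end{proof}

Following \cite{AKMW}, we put
$\Dcal:=\diag(\delta_1^d\bs I,\ldots,\delta_L^d\bs I)$ and
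$\Kpc:=\Dcal^{1/2}\Kcal\Dcal^{1/2}$. With $\bs d:=\Dcal^{-1/2}\bs c$, the system
\eqref{eq:system} reads $\Kpc\bs d=\Dcal^{1/2}\bs f$. In
\cite[Corollary~3.2]{AKMW}, it is stated that $\cond_2(\Kpc)\sim1$, and that
corollary enters the derivation of \eqref{eq:old}. The next theorem shows that
this bound does not hold uniformly in $L$. The inverse, however, is uniformly
bounded, and this is what we need.

\begin{theorem}\label{thm:cond}
For every $\mu\in(0,1)$ and $\eta>0$, the blocks of $\Kpc^{-1}$ satisfy
\begin{equation}\label{eq:inv}
\|(\Kpc^{-1})_{m,\ell}\|_2\le C\alpha^{m-\ell},\qquad1\le\ell\le m\le L.
\end{equation}
Moreover, $\|\Kpc^{-1}\|_2\sim1$ and $\|\Kpc\|_2\sim L$, so that
$\cond_2(\Kpc)\sim L$.
\end{theorem}

\begin{proof}
Let $\bs f$ vanish outside its $\ell$-th block. By \eqref{eq:repr}, we have
$s_m=0$ for $m<\ell$ and $s_m=R_{m,\ell}I_\ell\bs f_\ell$ for $m\ge\ell$. Hence,
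\eqref{eq:equiv}, \eqref{eq:mono} and Theorem~\ref{thm:uncond} yield
\[
\|\bs d_m\|_2\sim\|s_m-s_{m-1}\|_{(m)}
\le C\alpha^{m-\ell}\|I_\ell\bs f_\ell\|_{(\ell)}
\le C\alpha^{m-\ell}\|\delta_\ell^{d/2}\bs f_\ell\|_2.
\]
This proves \eqref{eq:inv}. Summing over the block diagonals gives
$\|\Kpc^{-1}\|_2\le C$. The reverse bound holds because
$(\delta_L^d\bs K_{L,L})^{-1}$ is a block of $\Kpc^{-1}$.

By Lemma~\ref{lem:blocks}(i), every block of $\Kpc$ has norm at most $C$, so
$\|\Kpc\|_2\le CL$. For the lower bound, let $\bs u$ have the blocks
$\bs u_\ell:=N_\ell^{-1/2}[1,\ldots,1]^\intercal$. Every $x\in X_m$ lies within
distance $h_\ell$ of $X_\ell$. As $\Phi>0$, all row sums of $\bs K_{m,\ell}$ are at
least $\phi_0\delta_\ell^{-d}$, where $\phi_0:=\min_{|z|\le1/\eta}\Phi(z)>0$. Thus
\[
\bs u_m^\intercal(\Kpc)_{m,\ell}\bs u_\ell
\ge\phi_0\bigg(\frac{N_m\delta_m^d}{N_\ell\delta_\ell^d}\bigg)^{1/2}\ge\frac1C,
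\qquad\ell\le m.
\]
It follows that $\bs u^\intercal\Kpc\bs u\ge L^2/C$, while $\|\bs u\|_2^2=L$.
\end{proof}

The norm equivalence \eqref{eq:equiv} also extends the optimal order to functions
outside the native space.

\begin{corollary}\label{cor:rough}
Let $\eta\ge\eta_0$, $d/2<\beta\le\theta$ and $f\in H^\beta(\Omega)$. Then, for
$0\le t\le\beta$ and $1\le m\le L$,
\[
\|e_m\|_{H^t(\Omega)}\le Ch_m^{\beta-t}\|f\|_{H^\beta(\Omega)},\qquad
\|w_m\|_{(m)}\le Ch_m^\beta\|f\|_{H^\beta(\Omega)}.
\]
\end{corollary}

\begin{proof}
Fix $m$ and let $\|f\|_{H^\beta(\Omega)}=1$. Split $Ef=G+V$, where $G$ contains the
frequencies with $(1+|\omega|^2)^{1/2}\le1/\delta_m$. Then
\[
\|G\|_{\theta,1}\le Ch_m^{\beta-\theta},\qquad\|V\|_{\beta,\delta_m}\le Ch_m^\beta.
\]
Let $\ell\le m$. With respect to $\|\cdot\|_{\beta,\delta_m}$, the squared norm of
the evaluation map at $X_\ell$ is the largest eigenvalue of the kernel matrix on
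$X_\ell$ for the Mat\'ern kernel of order $\beta$ and lengthscale $\delta_m$. Since
$q_{X_\ell}\ge h_m/\cqu$, this eigenvalue is at most $C\delta_m^{-d}$ by
\eqref{eq:decay} and \eqref{eq:sum}. Therefore, \eqref{eq:equiv} gives
$\|I_\ell V\|_{(\ell)}\le C(h_\ell/h_m)^{d/2}h_m^\beta$.

By linearity and \eqref{eq:repr}, we have
$G-s_j=R_{j,0}G-\sum_{\ell\le j}R_{j,\ell}I_\ell V$ on $\Omega$. For
$j\in\{m-1,m\}$, we infer from \eqref{eq:mono} and \eqref{eq:prop} that
\[
\|G-s_j\|_{(m)}\le Ch_m^\beta
+Ch_m^\beta\sum_{\ell\le j}(h_m/h_\ell)^{\theta-d/2}\le Ch_m^\beta.
\]
For $j=0$, this is trivial, as $m=1$ and $C$ may depend on $h_1$. The claims follow
from $w_m=(G-s_{m-1})-(G-s_m)$ and
$\|e_m\|_{H^t(\Omega)}\le\delta_m^{-t}(\|G-s_m\|_{(m)}+\|V\|_{\beta,\delta_m})$.
\end{proof}

\section{Inexact solution of the multiscale system}\label{sec:pert}
We now replace $\Kcal$ by a block lower triangular matrix $\widehat\Kcal$ and solve
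the new system only approximately. Given a vector $\widehat{\bs c}$, we denote by
$\widehat w_\ell\in\Scal_\ell$ the function with coefficients
$\widehat{\bs c}_\ell$ and set $\widehat s_L:=\widehat w_1+\dots+\widehat w_L$. The
following estimate uses one tolerance per block column. Each tolerance is
multiplied by the size of the corresponding correction, so that the fine levels
need only little accuracy.

\begin{theorem}\label{thm:pert}
There is $\varepsilon_*>0$, independent of $L$, with the following property.
Suppose that, for $1\le\ell\le m\le L$,
\begin{equation}\label{eq:tol}
\|\bs K_{m,\ell}-\widehat{\bs K}_{m,\ell}\|_2
\le\varepsilon_\ell(\delta_m\delta_\ell)^{-d/2},\qquad
\|(\bs f-\widehat\Kcal\widehat{\bs c})_m\|_2
\le\varepsilon_m\delta_m^{-d}\|\widehat{\bs c}_m\|_2,
\end{equation}
where $(L-\ell+1)\varepsilon_\ell\le\varepsilon_*$ for all $\ell$. Then
\[
\|s_L-\widehat s_L\|_{(L)}\le\sum_{\ell=1}^L\|w_\ell-\widehat w_\ell\|_{(\ell)}
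\le C\sum_{\ell=1}^L(L-\ell+1)\,\varepsilon_\ell\|w_\ell\|_{(\ell)}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:mono}. With
$\widehat{\bs d}:=\Dcal^{-1/2}\widehat{\bs c}$, there holds
\[
\Kpc(\bs d-\widehat{\bs d})=\Dcal^{1/2}(\bs f-\widehat\Kcal\widehat{\bs c})
+\Dcal^{1/2}(\widehat\Kcal-\Kcal)\Dcal^{1/2}\widehat{\bs d}.
\]
By \eqref{eq:tol}, the $m$-th block of the right-hand side has norm at most
$2\sum_{\ell\le m}\varepsilon_\ell\|\widehat{\bs d}_\ell\|_2$. By \eqref{eq:inv},
the matrix $\Kpc^{-1}$ is uniformly bounded with respect to the norm
$\bs v\mapsto\sum_m\|\bs v_m\|_2$. Hence, for a constant $C_*$ independent of $L$,
\[
\sum_{\ell=1}^L\|\bs d_\ell-\widehat{\bs d}_\ell\|_2
\le C_*\sum_{\ell=1}^L(L-\ell+1)\,\varepsilon_\ell
\big(\|\bs d_\ell\|_2+\|\bs d_\ell-\widehat{\bs d}_\ell\|_2\big).
\]
We take $\varepsilon_*:=1/(2C_*)$, absorb the last term and apply
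\eqref{eq:equiv}.
\end{proof}

\section{One-sided samplet compression}\label{sec:samplets}
There are about $L^2/2$ blocks, and $L$ of them have $N$ rows. To reach linear
cost, we represent $\bs K_{m,\ell}$ by a number of entries that is governed by
$N_\ell$ rather than $N_m$. For this purpose, we transform only its rows and stop
the samplet transform at the scale $h_\ell$.

We recall the samplet construction from \cite{HM22}, see also \cite{TW03}, for a
tree of cubes. Fix a half-open cube of side length $D\ge1$ that contains $\Omega$.
Its dyadic subcubes of side length $2^{-j}D$ form \emph{generation} $j$. Define
$j_\ell\ge0$ by $h_\ell/2<2^{-j_\ell}D\le h_\ell$. By \eqref{eq:hier},
\begin{equation}\label{eq:gen}
1\le j_m-j_\ell+1\le C(m-\ell+1),\qquad\ell\le m.
\end{equation}
The nodes of the \emph{cluster tree} of $X_m$ are the cubes of generations
$0,\ldots,j_m$ that meet $X_m$. By \eqref{eq:qu}, each leaf contains at most $C$
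sites. These generations comprise at most $Ch_m^{-d}\le CN_m$ cubes in total. We
can therefore store them in arrays and sort the sites into them at cost $CN_m$.

We identify a linear combination of point evaluations at $X_m$ with its
coefficient vector in $\R^{N_m}$. Let $\Pcal_q$ be the space of polynomials of
total degree at most $q$ and let $m_q:=\dim\Pcal_q$. The nodes $Q$ are processed
from the leaves to the root. The \emph{inputs} $\varphi_1,\ldots,\varphi_n$ of a
leaf are the point evaluations at its sites. The inputs of any other node are the
scaling distributions of its children. We compute a full QR decomposition
\[
[\varphi_i(x^\gamma)]_{1\le i\le n,\,|\gamma|\le q}=\bs O_Q\bs M_Q
\]
with orthogonal $\bs O_Q\in\R^{n\times n}$ and upper triangular
$\bs M_Q\in\R^{n\times m_q}$. The \emph{outputs} of $Q$ are the entries of
$\bs O_Q^\intercal[\varphi_1,\ldots,\varphi_n]^\intercal$. They are supported in
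$Q$, and their moments are the rows of $\bs M_Q$. The first $\min\{n,m_q\}$ outputs
are the \emph{scaling distributions} of $Q$. The others are its \emph{samplets},
and they annihilate $\Pcal_q$. Since $n\le C$, all matrices $\bs O_Q$ and
$\bs M_Q$ are obtained at cost $CN_m$.

For $\ell<m$, let $\bs T_{m,\ell}$ be the matrix whose rows are the scaling
distributions of generation $j_\ell$ and the samplets of generations
$j_\ell,\ldots,j_m$. These rows arise from the point evaluations by successive
orthogonal changes of basis. Hence, $\bs T_{m,\ell}\in\R^{N_m\times N_m}$ is
orthogonal. All inverse transforms of one block row can be performed together.

\begin{lemma}\label{lem:sweep}
Let $\bs z_1,\ldots,\bs z_{m-1}\in\R^{N_m}$ be given by lists of index-value pairs
of total length $n$, where values with the same index are added. Then
$\sum_{\ell<m}\bs T_{m,\ell}^\intercal\bs z_\ell$ can be computed at cost
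$C(N_m+n)$.
\end{lemma}

\begin{proof}
The sum is a linear combination of outputs of nodes. We attach a weight, initially
zero, to every output and every point evaluation, and add the listed values to the
corresponding weights. Then we traverse the tree from the root to the leaves. If
the outputs of $Q$ carry the weights $\bs a$, we add $\bs O_Q\bs a$ to the weights
of its inputs and reset $\bs a$ to zero. This leaves the linear combination
unchanged and costs at most $C$ per node. In the end, only point evaluations carry
weights.
\end{proof}

Next, we define the compressed blocks for given parameters
$\rho_1,\ldots,\rho_L\ge2$. The diagonal block $\widehat{\bs K}_{m,m}$ is obtained
from $\bs K_{m,m}$ by discarding the entries with
$|x-y|>4(q+1)\delta_m\log\rho_m$. It is symmetric.

For $\ell<m$ and $y\in X_\ell$, we call a cube $Q$ \emph{far} from $y$ if
\begin{equation}\label{eq:adm}
\dist(y,Q)\ge\rho_\ell\diam Q,
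\end{equation}
and \emph{near} otherwise. Subcubes of far cubes are far. We fix a
$\Pcal_q$-unisolvent set of $m_q$ points in $[0,1)^d$. For a far cube $Q$, let
$p_{Q,y}\in\Pcal_q$ interpolate $\Phi_\ell(\cdot-y)$ at the scaled and shifted copy
of this set in $Q$. Given $x\in X_m$, consider the cubes of generations
$j_\ell,\ldots,j_m$ that contain $x$, and set
\begin{equation}\label{eq:Khat}
(\widehat{\bs K}_{m,\ell})_{x,y}:=
\begin{cases}
\Phi_\ell(x-y),&\text{if all of them are near},\\
0,&\text{if all of them are far},\\
p_{Q,y}(x),&\text{otherwise, where $Q$ is the largest far one}.
\end{cases}
\end{equation}
This matrix is never formed. We only compute its representation in samplet
coordinates,
\[
\bs K^\Sigma_{m,\ell}:=\bs T_{m,\ell}\widehat{\bs K}_{m,\ell}.
\]

\begin{theorem}\label{thm:compr}
For $1\le\ell\le m\le L$, there holds
\begin{equation}\label{eq:comprErr}
\|\bs K_{m,\ell}-\widehat{\bs K}_{m,\ell}\|_2
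\le C\rho_\ell^{-(q+1)}(\delta_m\delta_\ell)^{-d/2}.
\end{equation}
Given the cluster tree and the matrices $\bs O_Q,\bs M_Q$, the number of nonzero
entries and the cost of assembly are at most $CN_m\log^d\rho_m$ for
$\widehat{\bs K}_{m,m}$, and at most $C(m-\ell+1)\rho_\ell^dN_\ell$ for
$\bs K^\Sigma_{m,\ell}$, $\ell<m$. The constants do not depend on
$\rho_1,\ldots,\rho_L$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:blocks}(i), the bound \eqref{eq:comprErr} follows from
\begin{equation}\label{eq:entry}
|\Phi_\ell(x-y)-(\widehat{\bs K}_{m,\ell})_{x,y}|
\le C\rho_\ell^{-(q+1)}\delta_\ell^{-d}e^{-|x-y|/(4\delta_\ell)}.
\end{equation}
A discarded entry of a diagonal block satisfies
$e^{-|x-y|/(4\delta_\ell)}\le\rho_\ell^{-(q+1)}$. In the second case of
\eqref{eq:Khat}, we have $|x-y|\ge\rho_\ell h_\ell/2$ and hence
$e^{-|x-y|/(4\delta_\ell)}\le e^{-\rho_\ell/(8\eta)}\le C\rho_\ell^{-(q+1)}$. In
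both situations, \eqref{eq:entry} follows from \eqref{eq:decay} with $\gamma=0$. In
the third case, the Lebesgue constant of the interpolation is independent of $Q$.
Thus, Taylor's theorem and \eqref{eq:decay} give
\[
|\Phi_\ell(x-y)-p_{Q,y}(x)|\le C\delta_\ell^{-d}\sup_{z\in Q}
\bigg(\frac{\diam Q}{|z-y|}\bigg)^{q+1}e^{-|z-y|/(2\delta_\ell)}.
\]
By \eqref{eq:adm}, every $z\in Q$ satisfies $|z-y|\ge\rho_\ell\diam Q$ and
$|x-y|\le2|z-y|$. This proves \eqref{eq:entry}.

The retained entries in a row of $\widehat{\bs K}_{m,m}$ belong to at most
$C\log^d\rho_m$ cubes of generation $j_m$. These are found by index arithmetic,
which gives the claim for the diagonal blocks.

Now let $\ell<m$, fix $y\in X_\ell$ and regard the corresponding column of
$\widehat{\bs K}_{m,\ell}$ as a function $g$ on $X_m$. On a far node of generation
$j_\ell$, it vanishes. On any far node of a later generation, it coincides with a
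single polynomial from $\Pcal_q$, so that the samplets of this node annihilate it.
Therefore, all nonzero entries of $\bs T_{m,\ell}g$ belong to near nodes. Each
generation contains at most $C\rho_\ell^d$ near cubes. By \eqref{eq:gen}, at most
$C(m-\ell+1)\rho_\ell^d$ near nodes are involved.

We visit them recursively, starting from the near nodes of generation $j_\ell$,
which are found by index arithmetic. The values on $g$ of the outputs of a near
node $Q$ result from those of its inputs by multiplication with
$\bs O_Q^\intercal$. If $Q$ is a leaf, the input values are kernel values.
Otherwise, a near child supplies its values by recursion. On a far child $Q'$, we
have $g=p_{Q',y}$, so its values are obtained from $\bs M_{Q'}$ and the monomial
coefficients of $p_{Q',y}$. Hence, each near node costs at most $C$. Summing over
the $N_\ell$ columns completes the proof.
\end{proof}

\section{Multiscale algorithm with linear cost}\label{sec:alg}
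We fix an integer $q$ and a real number $r$ with $\theta<r<q+1$. For $\rho\ge2$, we
choose
\begin{equation}\label{eq:rho}
\rho_\ell:=\rho\,(h_\ell/h_L)^{r/(q+1)},\qquad\ell=1,\ldots,L.
\end{equation}
The condition $r>\theta$ makes the coarse levels sufficiently accurate, while
$r<q+1$ keeps them cheap. The resulting forward substitution is
Algorithm~\ref{alg:main}.

\begin{algorithm}[htb]
\caption{Multiscale interpolation with one-sided samplet compression}
\label{alg:main}
\begin{tabular}{ll}
\textbf{Input:}&Sets $X_\ell$, numbers $h_\ell$ and data $\bs f_\ell$ for
$\ell=1,\ldots,L$; parameters $\eta,q,r,\rho$.\\
\textbf{Output:}&Coefficient vectors
$\widehat{\bs c}_1,\ldots,\widehat{\bs c}_L$ of $\widehat s_L$.
\end{tabular}
\begin{algorithmic}[1]
\FOR{$m=1,\ldots,L$}
\STATE Build the cluster tree of $X_m$ and the matrices $\bs O_Q,\bs M_Q$.
\STATE Assemble $\widehat{\bs K}_{m,m}$ and $\bs K^\Sigma_{m,\ell}$, $\ell<m$, with
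the parameters \eqref{eq:rho}.
\STATE Compute $\widehat{\bs e}_m:=\bs f_m-\sum_{\ell<m}
\bs T_{m,\ell}^\intercal\bs K^\Sigma_{m,\ell}\widehat{\bs c}_\ell$ in one sweep, as
in Lemma~\ref{lem:sweep}.
\STATE Run the conjugate gradient method from $\widehat{\bs c}_m=\bs0$ until
$\|\widehat{\bs e}_m-\widehat{\bs K}_{m,m}\widehat{\bs c}_m\|_2
\le\rho_m^{-(q+1)}\|\widehat{\bs e}_m\|_2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $\Phi$ be the Mat\'ern
kernel of order $\theta>d/2$, and let $\theta<r<q+1$. Let $X_1,\ldots,X_L$ satisfy
\eqref{eq:hier} and \eqref{eq:qu} with arbitrary $\mu\in(0,1)$ and $\eta>0$. There
is $\rho_0\ge2$, independent of $L$, such that the following holds for all
$\rho\ge\rho_0$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main}, including all assembly, requires at most
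$C\rho^dN$ operations and storage.
\item[(b)] For every function $f\colon\Omega\to\R$ and $0\le t\le\theta$,
\[
\|s_L-\widehat s_L\|_{H^t(\Omega)}\le\frac{C\,h_L^{-t}}{\rho^{q+1}}
\sum_{\ell=1}^L(L-\ell+1)\Big(\frac{h_L}{h_\ell}\Big)^r
h_\ell^{d/2}\|(f-s_{\ell-1})|_{X_\ell}\|_2.
\]
\item[(c)] For $f\in H^\theta(\Omega)$ and with $\alpha<1$ from
Lemma~\ref{lem:contr},
\[
\|f-\widehat s_L\|_{L^2(\Omega)}\le C\alpha^L\|f\|_{H^\theta(\Omega)}.
\]
\item[(d)] If $\eta\ge\eta_0(\Omega,\theta,\mu,c)$, $d/2<\beta\le\theta$,
$0\le t\le\beta$ and $f\in H^\beta(\Omega)$, then
\[
\|f-\widehat s_L\|_{H^t(\Omega)}+\rho^{q+1}\|s_L-\widehat s_L\|_{H^t(\Omega)}
\le Ch_L^{\beta-t}\|f\|_{H^\beta(\Omega)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:blocks}(ii) and \eqref{eq:comprErr}, all eigenvalues of the
symmetric matrix $\widehat{\bs K}_{m,m}$ are $\sim\delta_m^{-d}$ if $\rho_0$ is
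large enough. The conjugate gradient method therefore stops after at most
$C\log\rho_m$ steps, at cost $CN_m\log^{d+1}\rho_m\le C\rho_m^dN_m$. In line~4, each
product $\bs K^\Sigma_{m,\ell}\widehat{\bs c}_\ell$ is passed to
Lemma~\ref{lem:sweep} as a list with one item per stored matrix entry. By
Theorem~\ref{thm:compr}, the $m$-th pass of the loop thus costs at most
$C\sum_{\ell\le m}(m-\ell+1)\rho_\ell^dN_\ell$. Put
$\vartheta:=d(1-r/(q+1))>0$. From $N_\ell\sim h_\ell^{-d}$ and \eqref{eq:rho}, we
get
\[
\rho_\ell^dN_\ell\le C\rho^dN(h_L/h_\ell)^\vartheta
\le C\rho^dN\mu^{\vartheta(L-\ell)}.
\]
The total cost is consequently at most
$C\rho^dN\sum_{n\ge0}(n+1)^2\mu^{\vartheta n}\le C\rho^dN$. The storage obeys the
same bound.

(b) Since $\bs T_{m,\ell}$ is orthogonal, we have
$(\bs f-\widehat\Kcal\widehat{\bs c})_m
=\widehat{\bs e}_m-\widehat{\bs K}_{m,m}\widehat{\bs c}_m$. The stopping criterion
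and $\rho_m\ge2$ imply
\[
\|\widehat{\bs e}_m\|_2\le2\|\widehat{\bs K}_{m,m}\widehat{\bs c}_m\|_2
\le C\delta_m^{-d}\|\widehat{\bs c}_m\|_2.
\]
Together with \eqref{eq:comprErr}, this shows that \eqref{eq:tol} holds with
\[
\varepsilon_\ell=C\rho_\ell^{-(q+1)}=C\rho^{-(q+1)}(h_L/h_\ell)^r
\le C\rho^{-(q+1)}\mu^{r(L-\ell)}.
\]
The sequence $(n+1)\mu^{rn}$ is bounded. Hence,
$(L-\ell+1)\varepsilon_\ell\le\varepsilon_*$ for a sufficiently large $\rho_0$ that
does not depend on $L$. Theorem~\ref{thm:pert} and \eqref{eq:mono} yield
\begin{equation}\label{eq:cons}
\|s_L-\widehat s_L\|_{H^t(\Omega)}\le\frac{C\,h_L^{-t}}{\rho^{q+1}}
\sum_{\ell=1}^L(L-\ell+1)\Big(\frac{h_L}{h_\ell}\Big)^r\|w_\ell\|_{(\ell)}.
\end{equation}
As $w_\ell=f-s_{\ell-1}$ on $X_\ell$, the claim follows from \eqref{eq:equiv}.

(c) By Theorem~\ref{thm:uncond}, there holds
$\|w_\ell\|_{(\ell)}\le\|e_{\ell-1}\|_{(\ell)}
\le C\alpha^\ell\|f\|_{H^\theta(\Omega)}$. Since $\alpha\ge\mu^\theta$, the sum in
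\eqref{eq:cons} is at most
\[
C\alpha^L\|f\|_{H^\theta(\Omega)}\sum_{n\ge0}(n+1)\mu^{(r-\theta)n}
\le C\alpha^L\|f\|_{H^\theta(\Omega)}.
\]
We add the bound on $e_L$ from Theorem~\ref{thm:uncond}.

(d) By Corollary~\ref{cor:rough}, the sum in \eqref{eq:cons} is at most
\[
Ch_L^\beta\|f\|_{H^\beta(\Omega)}\sum_{n\ge0}(n+1)\mu^{(r-\beta)n}
\le Ch_L^\beta\|f\|_{H^\beta(\Omega)}.
\]
Adding the bound on $e_L$ from the same corollary completes the proof.
\end{proof}

For $t=0$, the rate in (d) is $N^{-\beta/d}$. No method that uses $\Ocal(N)$
function values has a better worst-case rate on the unit ball of
$H^\beta(\Omega)$, see \cite{NT06}. For fixed $\rho$, the cost in (a) is
proportional to that of reading the data.

Part (b) also covers faster convergence. Suppose that the discrete residuals
$h_\ell^{d/2}\|(f-s_{\ell-1})|_{X_\ell}\|_2$ of the exact method are
$\Ocal(h_\ell^p)$ for some $p>0$, however large. Choosing $r>p$, we obtain
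$\|s_L-\widehat s_L\|_{L^2(\Omega)}=\Ocal(\rho^{-(q+1)}h_L^p)$, still at linear
cost.

\section{An explicit example}\label{sec:example}
We show that the optimal order can fail without a lower bound on $\eta$. Let
$d=\theta=1$, so that $\Phi(x)=\frac12e^{-|x|}$, and let $\Omega=(-1,1)$ and
$f\equiv1$. Let $1/\mu$ be an even integer and $\eta\le1/\mu$. We take
$h_\ell=\mu^\ell$ and let $X_\ell$ consist of the odd multiples of $h_\ell$ in
$\Omega$. Then \eqref{eq:hier} and \eqref{eq:qu} hold with $c=\cqu=1$.

The correction $w_\ell$ is even, and on $[-h_\ell,h_\ell]$ it is a linear
combination of $e^{\pm x/\delta_\ell}$. On this interval, we thus have
$w_\ell(x)=t_\ell\cosh(x/\delta_\ell)/\cosh(1/\eta)$ for some $t_\ell\in\R$. With
the decreasing sequence $k_n:=\cosh(\mu^n/\eta)/\cosh(1/\eta)$, the interpolation
condition at $h_m\in X_m$ reads $\sum_{\ell\le m}k_{m-\ell}t_\ell=1$. Hence
$t_1=1$, and subtracting consecutive conditions gives
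\[
t_m=\sum_{\ell<m}(k_{m-1-\ell}-k_{m-\ell})\,t_\ell,\qquad m\ge2.
\]
By induction, all $t_m$ are positive and $t_m\ge(1-k_1)^{m-1}$. Therefore,
\[
\frac{\|e_{m-1}-e_m\|_{L^2(\Omega)}}{h_m}=\frac{\|w_m\|_{L^2(\Omega)}}{h_m}
\ge\frac1C\bigg(\frac{1-k_1}{\sqrt\mu}\bigg)^m.
\]
If $1-k_1>\sqrt\mu$, the estimate $\|e_m\|_{L^2(\Omega)}=\Ocal(h_m)$ is
consequently false. This happens for $\mu=1/2$ and $\eta=1/3$, where $k_1<1/4$. It
also happens for every fixed $\eta>0$ once $\mu$ is small enough. So a threshold
$\eta_0$ is needed in Theorem~\ref{thm:opt} and Theorem~\ref{thm:main}(d), and it
must depend on $\mu$.

\section{Conclusion}\label{sec:concl}
We have shown that multiscale interpolation with Mat\'ern kernels converges on
bounded Lipschitz domains for all values of $\mu$ and $\eta$, and with the optimal
Sobolev order for $\eta\ge\eta_0$. The underlying contraction bounds the inverse
of the scaled multiscale matrix. This allowed us to match the accuracy of each
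block column to the size of the corresponding correction. With a one-sided samplet
compression, the whole computation then takes $\Ocal(N)$ operations for
quasi-uniform sites, and the error has no floor caused by the compression. The
results are asymptotic, and we have not tested the algorithm numerically. In
particular, our values of $\eta_0$ and $\rho_0$ are not optimized, and the
smallest $\eta$ that gives the optimal order remains to be determined.

\begin{thebibliography}{99}
\bibitem{ALT07} R.~Arcang\'eli, M.~C. L\'opez de Silanes, and J.~J. Torrens.
An extension of a bound for functions in Sobolev spaces, with applications to
$(m,s)$-spline interpolation and smoothing. \emph{Numer. Math.}, 107:181--211, 2007.

\bibitem{AIMW26} S.~Avesani, A.~Iske, M.~Multerer, and T.~Wenzel.
Greedy multiscale kernel algorithms. arXiv:2610.21615, 2026.

\bibitem{AKMW} S.~Avesani, R.~Kempf, M.~Multerer, and H.~Wendland.
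Multiscale scattered data analysis in samplet coordinates. arXiv:2409.14791, 2024.

\bibitem{BCR91} G.~Beylkin, R.~Coifman, and V.~Rokhlin.
Fast wavelet transforms and numerical algorithms I.
\emph{Comm. Pure Appl. Math.}, 44:141--183, 1991.

\bibitem{DHS06} W.~Dahmen, H.~Harbrecht, and R.~Schneider.
Compression techniques for boundary integral equations: asymptotically optimal
complexity estimates. \emph{SIAM J. Numer. Anal.}, 43:2251--2271, 2006.

\bibitem{FI96} M.~S. Floater and A.~Iske.
Multistep scattered data interpolation using compactly supported radial basis
functions. \emph{J. Comput. Appl. Math.}, 73:65--78, 1996.

\bibitem{GKW26} L.~Gollwitzer, R.~Kempf, and H.~Wendland.
Nodal representations for kernel-based multilevel interpolation.
arXiv:2606.16643, 2026.

\bibitem{HM22} H.~Harbrecht and M.~Multerer.
Samplets: Construction and scattered data compression.
\emph{J. Comput. Phys.}, 471:111616, 2022.

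\bibitem{HR26} H.~Harbrecht and L.~A. Rosi.
Optimal compression of kernel matrices by interpolets with application to
high-dimensional approximation. arXiv:2608.22560, 2026.

\bibitem{Kem26} R.~Kempf.
Convergence of residual-driven adaptive kernel-based multilevel approximation.
arXiv:2611.34530, 2026.

\bibitem{BW20} S.~Le~Borne and M.~Wende.
Multilevel interpolation of scattered data using $\mathcal H$-matrices.
\emph{Numer. Algorithms}, 85:1175--1193, 2020.

\bibitem{LSW10} Q.~T. Le~Gia, I.~H. Sloan, and H.~Wendland.
Multiscale analysis in Sobolev spaces on the sphere.
\emph{SIAM J. Numer. Anal.}, 48:2065--2090, 2010.

\bibitem{LR25} F.~Lot and C.~Rieger.
Efficiently parallelizable kernel-based multi-scale algorithm.
arXiv:2503.04914, 2025.

\bibitem{NT06} E.~Novak and H.~Triebel.
Function spaces in Lipschitz domains and optimal rates of convergence for sampling.
\emph{Constr. Approx.}, 23:325--350, 2006.

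\bibitem{Shn74} I.~Ya. Shneiberg.
Spectral properties of linear operators in interpolation families of Banach spaces.
\emph{Mat. Issled.}, 9:214--229, 1974.

\bibitem{Stein} E.~M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}.
Princeton University Press, 1970.

\bibitem{TW03} J.~Tausch and J.~White.
Multiscale bases for the sparse representation of boundary integral operators on
complex geometry. \emph{SIAM J. Sci. Comput.}, 24:1610--1629, 2003.

\bibitem{WenBook} H.~Wendland.
\emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{Wen10} H.~Wendland.
Multiscale analysis in Sobolev spaces on bounded domains.
\emph{Numer. Math.}, 116:493--517, 2010.
\end{thebibliography}
\end{document}
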